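# AMSGrad Converges for the Same Reason as Heavy Ball (and its step-size can ignore the momentum)

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani et al. (2020) proved that AMSGrad with a constant step-size and constant momentum converges at an $O(1/T+\sigma^2)$ rate on smooth, convex finite sums, where $\sigma^2$ vanishes under interpolation. Most of their proof is spent controlling the norm of the momentum. We give a short proof in which this norm is never estimated. A one-line inequality lets us replace the current preconditioner by the previous one, after which the usual heavy-ball argument applies. With the original assumptions and step-size, we obtain the original bound with its first term divided by $\frac{1+\beta}{1-\beta}$, where $\beta$ is the momentum parameter. The proof also allows step-sizes that do not depend on $\beta$. A second use of the same inequality gives the corresponding theorem for stochastic Polyak step-sizes.

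## 1 Introduction

AMSGrad (Reddi et al., 2018) combines a moving average of stochastic gradients with a non-decreasing preconditioner. Each ingredient alone has a short analysis. Without momentum, the changes in the preconditioner telescope (Duchi et al., 2011). With a fixed preconditioner, the method is heavy ball, and an extrapolation of its iterates takes plain gradient steps (Ghadimi et al., 2015; Sebbouh et al., 2021).

The combination is harder, because every change of preconditioner also rescales the stored momentum. The extrapolated sequence then no longer takes gradient steps. We show that the effect of this rescaling is already covered by the trace term that appears in the analysis without momentum.

### 1.1 Background and Contributions

**AMSGrad with constant step-size and momentum.** The regret bound of Reddi et al. (2018) is sublinear only if the momentum parameter decays. Alacaoglu et al. (2020) removed this restriction. They split the regret into three terms, bound each through norms of the momentum, and sum those norms in a separate lemma.

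Building on this work, Vaswani et al. (2020, Theorem 2) obtained the $O(1/T+\sigma^2)$ rate for a constant step-size. This is their main result and our subject. Their proof (Appendix E.2) applies the cosine law to the stored momentum. It then bounds the resulting norms by Young's inequality, and tunes two auxiliary parameters so that three sums telescope.

*Contribution.* In Section 3, we obtain this theorem, with smaller constants, without a bound on the momentum, Young's inequality or auxiliary parameters. The estimate that we remove is also the reason that the original step-size has to shrink as $\beta\to1$.

**Heavy-ball analyses.** The extrapolated sequence and the use of convexity between consecutive iterates are taken from Ghadimi et al. (2015). Stochastic versions without a preconditioner appear in Sebbouh et al. (2021), Oikonomou and Loizou (2024), and Wang and Yurtsever (2026). Vaswani et al. (2020, Appendix E.3) and Tao et al. (2021) use this argument with a preconditioner, but for a different algorithm, whose stored momentum is not rescaled. Chen et al. (2019) use the extrapolated sequence for AMSGrad itself in the non-convex setting, and control the rescaling error by assuming bounded gradients.

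*Contribution.* We apply the convex heavy-ball argument to the unmodified AMSGrad update, with no assumption of bounded gradients. Our tool is the fact that the conjugate of a quadratic decreases as the quadratic increases. This fact is familiar from dual averaging (Nesterov, 2009; Duchi et al., 2011). To our knowledge, its use for this reduction is new.

**Adaptive step-sizes.** Vaswani et al. (2020, Theorem 4) also analyze AMSGrad with a variant of the stochastic Polyak step-size (SPS) of Loizou et al. (2021). Oikonomou and Loizou (2024) and Zhang et al. (2026) study related step-sizes for heavy ball without a preconditioner.

*Contribution.* In Section 4, we recover this theorem too, again saving a factor $\frac{1+\beta}{1-\beta}$. We do not revisit the AdaGrad results of Vaswani et al., which involve no momentum.

## 2 Problem formulation

Let $f=\frac1n\sum_{i=1}^n f_i$ be a function on $\mathbb R^d$ with a minimizer $w^*$ and minimum $f^*$. Each $f_i$ is differentiable and has a finite infimum $f_i^*$. The quantity
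$$\sigma^2=\mathbb E_i[f_i(w^*)-f_i^*]$$
is zero exactly when $w^*$ minimizes every $f_i$, that is, under interpolation.

Starting from a given $w_1$ and $m_0=0$, AMSGrad draws independent uniform indices $i_k$ and sets
$$g_k=\nabla f_{i_k}(w_k),\qquad m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad w_{k+1}=w_k-\eta_kA_k^{-1}m_k. \tag{1}$$
Here $\beta\in[0,1)$. The step-size $\eta_k>0$ and the symmetric matrix $A_k$ are functions of $i_1,\dots,i_k$. The output is $\bar w_T=\frac1T\sum_{k=1}^Tw_k$.

Our assumptions are those of Vaswani et al. (2020), with $L$ standing for their $L_{\max}$:

- (i) each $f_i$ is convex;
- (ii) each $f_i$ is $L$-smooth;
- (iii) $\|w_k-w^*\|\le D$ for all $k$;
- (iv) $A_{k+1}\succeq A_k$ for all $k$;
- (v) $a_{\min}I\preceq A_k\preceq a_{\max}I$ for all $k$, where $a_{\min}>0$.

From (i), we only use that $f$ is convex. The matrices $A_k$ may be diagonal or full, and their construction plays no role. We write $\|x\|_P^2=\langle x,Px\rangle$ and
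$$\kappa=\frac{a_{\max}}{a_{\min}},\qquad \lambda=\frac{\beta}{1-\beta},\qquad \rho=\frac{1+\beta}{1-\beta}=1+2\lambda .$$

## 3 Convergence with a constant step-size

The following theorem is proved in Appendix B.

**Theorem 1 (Constant step-size AMSGrad).** *Assume (i)–(v). For every $\beta\in[0,1)$ and $T\ge1$, the update (1) with $\eta_k=\frac{1-\beta}{1+\beta}\frac{a_{\min}}{2L}$ satisfies*
$$\mathbb E[f(\bar w_T)-f^*]\;\le\;\rho\,\frac{2LD^2d\kappa}{T}+\frac{\sigma^2}{2\rho-1}\;\le\;\left(\frac{1+\beta}{1-\beta}\right)^{2}\frac{2LD^2d\kappa}{T}+\sigma^2 .$$

The last expression is the bound of Vaswani et al. (2020, Theorem 2).

The proof follows the extrapolated point $w_k+\lambda(w_k-w_{k-1})$. Had iteration $k$ used $A_{k-1}$ instead of $A_k$, this point would have moved by exactly $-\eta A_{k-1}^{-1}g_k$. We compare the true step with this hypothetical one, measuring each in its own norm. The cross terms agree, and the quadratic term is smaller for the true step. The extrapolated points therefore satisfy a regret bound in which $\beta$ does not appear.

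The argument covers every $\eta<a_{\min}/L$ (Proposition 1). The table compares the resulting bounds. In each row, $D$ bounds the iterates of the run in question.

| Result | Step-size | Coefficient of $LD^2/T$ | Neighbourhood |
|---|---|---|---|
| Vaswani et al., Theorem 2 | $a_{\min}/(2\rho L)$ | $2\rho^2d\kappa$ | $\sigma^2$ |
| Theorem 1 | $a_{\min}/(2\rho L)$ | $2\rho\, d\kappa$ | $\sigma^2/(2\rho-1)$ |
| Proposition 1 with $\theta=1/2$ | $a_{\min}/(2L)$ | $2d\kappa+\lambda$ | $\sigma^2$ |

For $\beta=0.9$, the three coefficients are $722\,d\kappa$, $38\,d\kappa$ and $2d\kappa+9$.

## 4 Convergence with adaptive step-sizes

The step-size in Theorem 1 requires knowing $L$ and $a_{\min}$. To avoid this, Vaswani et al. (2020) use the *conservative Armijo SPS*,
$$\eta_k=\min\left\{\frac{f_{i_k}(w_k)-f_{i_k}^*}{c\,\|g_k\|^2_{A_k^{-1}}},\ \eta_{k-1}\right\}, \tag{2}$$
started from some $\eta_0>0$. If $g_k=0$, we set $\eta_k=\eta_{k-1}$.

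**Theorem 2 (Adaptive step-size AMSGrad).** *Assume (i)–(v). For every $\beta\in[0,1)$ and $T\ge1$, the update (1) with the step-sizes (2) and $c=\rho$ satisfies*
$$\mathbb E[f(\bar w_T)-f^*]\le\max\left\{\frac1{\eta_0},\frac{2\rho L}{a_{\min}}\right\}\frac{D^2d\,a_{\max}}{T}+\sigma^2 .$$

If $\eta_0\ge a_{\min}/(2\rho L)$, the first term is $2\rho LD^2d\kappa/T$, compared with $2\rho^2LD^2d\kappa/T$ in their Theorem 4. Their proof uses this condition on $\eta_0$ implicitly. Some condition is needed, since a tiny $\eta_0$ keeps the iterates near $w_1$.

Rule (2) controls $g_k$ in the norm given by $A_k^{-1}$, but not in the one given by $A_{k-1}^{-1}$. The proof in Appendix C therefore changes the preconditioner before taking the gradient step. Unlike the proof of Theorem 1, it needs a short estimate of the momentum.

## 5 Discussion

For a constant step-size, the analysis of AMSGrad is the analysis of heavy ball together with one comparison of quadratics. We have kept the assumptions of bounded iterates and bounded preconditioners, as well as the factor $d\kappa$. Like the theorem of Vaswani et al., our results concern the update without projections. The analysis of Alacaoglu et al. (2020) handles projections, and it would be interesting to know whether the reduction given here can do so too.

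---

# Supplementary material

**Organization of the Appendix.** Appendix A fixes notation and records elementary facts. Appendix B proves Theorem 1. Appendix C is needed only for Theorem 2.

## A Setup and assumptions

All sums run over $k=1,\dots,T$. Let
$$h_k=\mathbb E[f(w_k)-f^*],\qquad S=\sum_k h_k .$$
Convexity gives $\mathbb E[f(\bar w_T)-f^*]\le S/T$, so it suffices to bound $S$.

By smoothness, $f_i^*\le f_i\big(w-\tfrac1L\nabla f_i(w)\big)\le f_i(w)-\tfrac1{2L}\|\nabla f_i(w)\|^2$. Also, $i_k$ is independent of $w_1,\dots,w_k$. These two facts give
$$\|g_k\|^2\le2L\big(f_{i_k}(w_k)-f_{i_k}^*\big),\qquad \mathbb E\big[f_{i_k}(w_k)-f_{i_k}^*\big]=h_k+\sigma^2 . \tag{3}$$

With the conventions $w_0=w_1$ and $P_0=P_1$, define
$$P_k=A_k/\eta_k,\qquad x_k=w_k-w^*,\qquad z_k=x_k+\lambda(w_k-w_{k-1}).$$
The update (1) says that $w_{k+1}-w_k=-P_k^{-1}m_k$ and $(1+\lambda)m_k=\lambda m_{k-1}+g_k$. Hence, for $k\ge1$,
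$$z_k=x_k-\lambda P_{k-1}^{-1}m_{k-1},\qquad z_{k+1}=x_k-P_k^{-1}(\lambda m_{k-1}+g_k). \tag{4}$$

## B Proofs for constant step-size AMSGrad

We state a bound for a range of step-sizes and deduce Theorem 1 from it.

**Proposition 1.** *Assume (i)–(v), and let $\eta_k=\eta=\theta a_{\min}/L$ with $\theta\in(0,1)$. For every $\beta\in[0,1)$,*
$$\mathbb E[f(\bar w_T)-f^*]\le\frac{LD^2}{2(1-\theta)T}\left(\frac{d\kappa}{\theta}+\lambda\right)+\frac{\theta}{1-\theta}\,\sigma^2 .$$

*Proof of Theorem 1.* Take $\theta=1/(2\rho)$, so that $\theta/(1-\theta)=1/(2\rho-1)$. Since $d\kappa\ge1$ and $4\rho-2=2\rho+4\lambda$,
$$\frac{d\kappa/\theta+\lambda}{2(1-\theta)}\le 2\rho\,d\kappa\cdot\frac{2\rho+\lambda}{4\rho-2}\le2\rho\,d\kappa .$$
This gives the first inequality of the theorem. The second holds because $\rho\ge1$. ∎

The proposition rests on the following observation.

**Lemma 1 (Change of preconditioner).** *If $P\succeq Q\succ0$, then for all $x,v\in\mathbb R^d$,*
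$$\|x-P^{-1}v\|_P^2\le\|x-Q^{-1}v\|_Q^2+\|x\|^2\operatorname{Tr}(P-Q).$$

*Proof.* Both squares have the cross term $-2\langle x,v\rangle$, so their difference is
$$\langle x,(P-Q)x\rangle+\langle v,(P^{-1}-Q^{-1})v\rangle .$$
Since $P\succeq Q\succ0$, the first term is at most $\|x\|^2\operatorname{Tr}(P-Q)$ and the second is non-positive. ∎

*Proof of Proposition 1.* Apply Lemma 1 with $P=P_k$, $Q=P_{k-1}$, $x=x_k$ and $v=\lambda m_{k-1}+g_k$. By (4) and (iii),
$$\begin{aligned}
\|z_{k+1}\|_{P_k}^2-D^2\operatorname{Tr}(P_k-P_{k-1})
&\le\|z_k-P_{k-1}^{-1}g_k\|_{P_{k-1}}^2\\
&=\|z_k\|_{P_{k-1}}^2-2\langle g_k,z_k\rangle+\|g_k\|^2_{P_{k-1}^{-1}} .
\end{aligned}$$
Sum over $k$. Using $\|z_1\|_{P_0}^2=\|x_1\|_{P_0}^2\le D^2\operatorname{Tr}(P_0)$ and (v), we get
$$2\sum_k\langle g_k,z_k\rangle\le\frac{D^2d\,a_{\max}}{\eta}+\frac{\eta}{a_{\min}}\sum_k\|g_k\|^2 . \tag{5}$$

We now take expectations. The index $i_k$ is independent of $(w_k,w_{k-1})$ and $f$ is convex, so
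$$\mathbb E\langle g_k,z_k\rangle=\mathbb E\big\langle\nabla f(w_k),\,(w_k-w^*)+\lambda(w_k-w_{k-1})\big\rangle\ge h_k+\lambda(h_k-h_{k-1}).$$
These lower bounds add up to $S+\lambda(h_T-h_0)$. Here $h_T\ge0$, and $h_0=h_1\le LD^2/2$ by smoothness at $w^*$. By (3), $\mathbb E\|g_k\|^2\le2L(h_k+\sigma^2)$. Therefore (5) gives
$$2S-\lambda LD^2\le\frac{LD^2d\kappa}{\theta}+2\theta\,(S+T\sigma^2).$$
Solve for $S$ and divide by $T$. ∎

## C Proofs for adaptive step-size AMSGrad

The next statement is Proposition 3 of Vaswani et al. (2020) with its first term divided by $\rho$. It therefore also implies the line-search guarantee that they derive from that proposition.

**Proposition 2.** *Assume (i)–(v). Suppose that the step-sizes are non-increasing, are at least $\eta_{\min}>0$, and satisfy*
$$\eta_k\|g_k\|^2_{A_k^{-1}}\le M\big(f_{i_k}(w_k)-f_{i_k}^*\big)$$
*for a constant $M<2/\rho$. Then*
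$$\mathbb E[f(\bar w_T)-f^*]\le\frac1{2-\rho M}\left(\frac{D^2d\,a_{\max}}{\eta_{\min}T}+\rho M\sigma^2\right).$$

*Proof of Theorem 2.* The step-sizes (2) are non-increasing and satisfy the displayed condition with $M=1/\rho$. By (3) and (v), the ratio in (2) is at least $a_{\min}/(2\rho L)$. Apply Proposition 2 with $\eta_{\min}=\min\{\eta_0,\,a_{\min}/(2\rho L)\}$. ∎

*Proof of Proposition 2.* The hypotheses give $P_k\succeq P_{k-1}$. Let $y_k=x_k-\lambda P_k^{-1}m_{k-1}$, so that $z_{k+1}=y_k-P_k^{-1}g_k$ by (4). Write $s_k=\|g_k\|^2_{P_k^{-1}}$ and $u_k=\|m_k\|^2_{P_k^{-1}}$. Expanding the square and applying Lemma 1 with $v=\lambda m_{k-1}$ gives
$$\begin{aligned}
\|z_{k+1}\|_{P_k}^2&=\|y_k\|_{P_k}^2-2\langle g_k,y_k\rangle+s_k\\
&\le\|z_k\|_{P_{k-1}}^2+D^2\operatorname{Tr}(P_k-P_{k-1})-2\langle g_k,y_k\rangle+s_k .
\end{aligned}$$
By Young's inequality and $P_k^{-1}\preceq P_{k-1}^{-1}$,
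$$2\langle g_k,y_k\rangle=2\langle g_k,x_k\rangle-2\lambda\langle g_k,P_k^{-1}m_{k-1}\rangle\ge2\langle g_k,x_k\rangle-\lambda(s_k+u_{k-1}).$$

Convexity of the squared norm and the same ordering give $u_k\le\beta u_{k-1}+(1-\beta)s_k$. Since $u_0=0$, summing this yields $\sum_ku_{k-1}\le\sum_ks_k$. Combining the two displays and telescoping as in (5), we obtain
$$2\sum_k\langle g_k,x_k\rangle\le D^2\operatorname{Tr}(P_T)+(1+2\lambda)\sum_ks_k .$$

Finally, $\mathbb E\langle g_k,x_k\rangle\ge h_k$ by convexity, and $\mathbb E[s_k]\le M(h_k+\sigma^2)$ by the step-size condition and (3). Hence
$$2S\le\frac{D^2d\,a_{\max}}{\eta_{\min}}+\rho M\,(S+T\sigma^2).$$
Solve for $S$ and divide by $T$. ∎
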